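# Possible Controllability of Control Argumentation Frameworks with Bounded Clique-Width or Few Types of Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possible controllability of a Control Argumentation Framework is NP-complete in six of the eight classical cases. The other two, skeptical reasoning under the stable and the preferred semantics, are $\Sigma_2^P$-complete and $\Sigma_3^P$-complete. We show that both keep their full complexity at constant clique-width. If the arguments fall into $k$ types of interchangeable arguments, both become polynomial for each fixed $k$, because only a bounded number of arguments per type matters. However, this number eventually exceeds every computable function of $k$, whereas two arguments per type suffice in the other six cases. Moreover, a single algorithm that is polynomial for each fixed $k$ exists only if propositional logic has a p-optimal proof system. When interchangeable arguments are pairwise in conflict, this condition is also sufficient.

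## 1 Introduction

A Control Argumentation Framework (CAF) [9] extends Dung's argumentation framework (AF) [10] with uncertain information and with arguments that an agent may choose to use. Mailly [15] calls a CAF *possibly controllable* when some choice of the agent makes a target accepted in some completion. He classifies this problem for credulous and skeptical acceptance under the four classical semantics. All eight problems are NP-hard.

A natural way to improve on this classification is to exploit the structure of the framework. For ordinary AFs, bounded clique-width makes even skeptical preferred acceptance tractable [11, 14]. A much stronger restriction is to have only $k$ *types* of arguments, where arguments of one type are interchangeable. In Mailly's courtroom scenario, these could be many testimonies about which the lawyer has exactly the same information.

Both restrictions make the six NP-complete problems easy (Proposition 2). For possible skeptical controllability under the stable or the preferred semantics, we prove the following.

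1. The problems remain $\Sigma_2^P$-complete and $\Sigma_3^P$-complete at constant clique-width (Proposition 3).
2. For each $k$ there is a *cutoff*, a number of arguments per type beyond which the answer no longer changes. So the problems are polynomial for each fixed $k$ (Proposition 5). But the cutoff grows faster than every computable function (Proposition 8).
3. One algorithm can be polynomial for every fixed $k$ only if a p-optimal propositional proof system exists. For CAFs whose interchangeable arguments are pairwise in conflict, this is an equivalence (Proposition 9).

None of these statements assumes a complexity-theoretic conjecture. The existence of p-optimal proof systems is a long-standing open question [12].

Section 2 fixes the notation and the results that we use. Section 3 contains the proofs, Section 4 compares them with earlier work, and Section 5 summarizes what remains open.

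## 2 Background

### 2.1 Abstract Argumentation and Control Argumentation Frameworks

An AF is a finite directed graph, whose nodes are arguments and whose edges are attacks. A set is *conflict-free* if it contains no attack, and *admissible* if it also attacks all of its attackers. An admissible set is:

- *complete* (co) if it contains every argument all of whose attackers it attacks;
- *grounded* (gr) if it is the least complete set;
- *preferred* (pr) if it is a maximal admissible set;
- *stable* (st) if it attacks every argument outside it.

Stable extensions are preferred. A set $T$ is *credulously* accepted if some extension includes it, and *skeptically* accepted if every extension does.

Complete extensions correspond bijectively to *complete labellings* [4]. In such a labelling, an argument is `in` iff all its attackers are `out`, it is `out` iff some attacker is `in`, and otherwise it is `undec`. Preferred extensions correspond to maximal `in`-sets, and stable extensions to labellings without `undec`.

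**Definition 1.** A CAF has disjoint sets $A_F,A_U,A_C$ of fixed, uncertain and control arguments. On $A_F\cup A_U$ it has three disjoint relations: fixed attacks $\rightarrow$, uncertain attacks $\dashrightarrow$, and conflicts of unknown direction $\rightleftarrows$. We take $\rightleftarrows$ to be symmetric and irreflexive. The CAF also has attacks $\Rrightarrow$ that start in $A_C$. Attacks in $\rightarrow\cup\Rrightarrow$ are called *certain*.

The agent's choice and the completion are both quantified existentially, so we combine them.

**Definition 2.** A *world* is an AF on a set $W$ with $A_F\subseteq W\subseteq A_F\cup A_U\cup A_C$. Its attacks, all within $W$, are the certain attacks, any subset of $\dashrightarrow$, and at least one direction of each conflict in $\rightleftarrows$.

An *instance* is a CAF with a target $T\subseteq A_F$, and $N$ is its number of arguments. For $x\in\{\mathrm{cr},\mathrm{sk}\}$, the instance is *positive* for $\mathsf{Control}_{\sigma,x}$ if $T$ is credulously (respectively skeptically) accepted under $\sigma$ in some world.

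By [15], $\mathsf{Control}_{\mathrm{st},\mathrm{sk}}$ is $\Sigma_2^P$-complete, $\mathsf{Control}_{\mathrm{pr},\mathrm{sk}}$ is $\Sigma_3^P$-complete, and the other six problems are NP-complete. The two higher lower bounds come from [1]. They hold for a singleton target in *incomplete AFs* (IAFs), which are the CAFs without control arguments and without $\rightleftarrows$.

Given an extension $E$, call an argument *decided* if it belongs to $E$ or is attacked by $E$.

**Lemma 1.** *Let $E$ be preferred. Let $K$ be a nonempty set of arguments without self-attacks, any two of which attack each other. If all attackers of $K$ outside $K$ are decided, then all members of $K$ are decided. In particular, if $K$ has no outside attacker, then $|E\cap K|=1$.*

*Proof.* Suppose that $x\in K$ is not decided. Then $x$ does not attack $E$, since $E$ would counterattack. The attackers of $x$ outside $K$ are not in $E$, so they are attacked by $E$. Those inside $K$ are attacked by $x$. Hence $E\cup\{x\}$ is admissible, a contradiction. ∎

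### 2.2 Graph Widths and Proof Systems

A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex occurs in a nonempty interval of bags. A class of graphs has bounded *pathwidth* if bags of bounded size suffice.

A *$w$-expression* builds a CAF from single arguments, each carrying one of $w$ labels. Its operations are disjoint union, renaming a label, and inserting into one of the four relations all pairs from one label to another. The *clique-width* is the least such $w$. Monadic second-order (MSO) logic quantifies over arguments and sets of arguments, and has predicates for the four relations and for $A_F,A_U,A_C,T$. For fixed $w$, every fixed MSO sentence can be evaluated in linear time from a $w$-expression [7, 8].

A *propositional proof system* is a polynomial-time function whose range is the set of tautologies. It is *p-optimal* if the proofs of each other system can be translated in polynomial time into its own proofs of the same formulas. We use only the following characterization.

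**Theorem (Chen and Flum [5]).** *A p-optimal propositional proof system exists iff there is an algorithm with these two properties:*

- *given a nondeterministic Turing machine $M$ and $1^n$, it decides whether $M$ accepts the empty input within $n$ steps;*
- *for each fixed $M$, its running time is polynomial in $n$.*

## 3 Possible Controllability under Structural Restrictions

### 3.1 Formal Definition of Types and Cutoffs

**Definition 3.** Two arguments are *twins* if exchanging them preserves $A_F,A_U,A_C,T$ and the four relations. The classes of this equivalence relation are the *types*. A type is *multiple* if it has at least two members. A multiple type is *conflicting* if its members are pairwise related by certain attacks or by $\rightleftarrows$. An instance is *exclusive* if all its multiple types are conflicting.

A *template* $\Theta$ describes an instance except for the sizes of its multiple types. For each type, it records whether the type is multiple and which of $A_F,A_U,A_C,T$ contain it. It also records which relation, if any, contains the loops of the type, the pairs of its distinct members, and the pairs from it to each other type.

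A vector $v$ of sizes, all at least 2, gives an instance $\Theta[v]$. We write $\Theta[b]$ when all sizes equal $b$. There are finitely many templates with at most $k$ types, and the template and sizes of an instance are computable in polynomial time. Vectors are compared coordinatewise.

**Definition 4.** An integer $b\ge2$ is a *cutoff for $k$ types* if $\Theta[v]$ and $\Theta[\min(v,b)]$ have the same answer, for every template $\Theta$ with at most $k$ types and every $v$.

To change the size of a type in a world, we use *copies* of one of its members $a$. If $a$ is absent, so are its copies. Otherwise a copy has a loop iff $a$ does, and has the same attacks as $a$ to and from the remaining arguments. The copies, together with $a$ if it is kept, attack each other if the type is conflicting, and do not otherwise. The result is a world of the resized instance.

### 3.2 The Six NP-Complete Problems

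**Proposition 2.** *For each of the six NP-complete problems, 2 is a cutoff for every number of types. For fixed $w$, each of these problems is decidable in linear time from a $w$-expression.*

*Proof.* Each problem asks for a world with a *witness* $S\supseteq T$, which is a stable set, an admissible set, or the grounded extension. In the grounded case, order $S$ so that every attacker of a member is attacked by an earlier member. Conversely, any set with such an order is included in the grounded extension.

Let $X$ be a multiple type of a positive instance. We show that $X$ can be given any size $h\ge2$.

Suppose first that $X$ is conflicting or disjoint from $S$. Then $|X\cap S|\le1$, so $X\setminus S\neq\emptyset$ and $X\cap T=\emptyset$. Replace $X\setminus S$ by $h-|X\cap S|$ copies of one of its members. The set $S$ remains stable, admissible, or ordered as above.

Otherwise choose $a\in X\cap S$, taking the earliest one in the grounded case. Replace $X$ by $h$ copies of $a$. Let them also attack every argument outside $X$ that $X\cap S$ attacked, which is allowed because the members of $X$ are twins. In $S$, replace $X\cap S$ by these copies, placed at the position of $a$. The required property is again preserved. This proves the first claim.

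For the second claim, given $S\subseteq W$, let $G(W,S)$ be the world on $W$ that contains:

- the certain attacks;
- the uncertain attacks from $S$ to $W\setminus S$;
- all pairs of $\rightleftarrows$ except those from $W\setminus S$ to $S$.

Suppose that $S$ is a witness in some world on $W$. In $G(W,S)$ it is still conflict-free, loses no outgoing attack, and receives no new attack. So the instance is positive iff some $G(W,S)$ accepts $T$. The attacks of $G(W,S)$ have a quantifier-free definition in terms of $W$ and $S$, and the semantics are MSO-definable. Hence this condition is an MSO sentence. ∎

From now on, $\sigma\in\{\mathrm{st},\mathrm{pr}\}$ and acceptance is skeptical.

### 3.3 Computational Complexity at Constant Clique-Width

We route all attacks of an arbitrary IAF through one complete bipartite block of uncertain attacks. Skeptical acceptance lets us use some of the extensions to test that the routing is correct.

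**Proposition 3.** *There is a constant $w$ such that, on instances given with a $w$-expression, $\mathsf{Control}_{\mathrm{st},\mathrm{sk}}$ is $\Sigma_2^P$-complete and $\mathsf{Control}_{\mathrm{pr},\mathrm{sk}}$ is $\Sigma_3^P$-complete. This holds for IAFs with a singleton target in which the certain attacks have bounded pathwidth and $\dashrightarrow$ equals $P\times Q$ for disjoint sets $P,Q$.*

*Proof.* Membership follows from [15]. For hardness, take an IAF with arguments $a_0,\dots,a_{n-1}$ and target $\{a_0\}$. We may assume $n\ge3$. Put
$$P=\{p_0,\dots,p_{n^2-1}\},\qquad Q=\{q_0,\dots,q_{n-1}\},$$
and let $P\times Q$ be the set of uncertain attacks. A world is *well wired* if each $p_\ell$ attacks $q_{\ell\bmod n}$ and no other member of $Q$.

*The checker.* Call a pair $(S,S')$, with $S\subseteq P$ and $S'\subseteq Q$, *legal* if both conditions below hold.

- If $S$ consists of $h\in\{1,2,3\}$ consecutive elements, then $S'$ consists of $h$ cyclically consecutive elements.
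- If $S=\{p_\ell\}$ with $\ell\in\{0,1\}$, then $S'=\{q_\ell\}$.

A world is well wired iff every $S\subseteq P$ forms a legal pair with the subset of $Q$ that it attacks. Necessity is clear. For sufficiency, the case $h=1$ shows that each $p_\ell$ attacks exactly one $q_{\varphi(\ell)}$. The case $h=2$ gives $\varphi(\ell+1)\equiv\varphi(\ell)\pm1\pmod n$. The case $h=3$ gives $\varphi(\ell+2)\ne\varphi(\ell)$, so the sign never changes. Finally, $\varphi(0)=0$ and $\varphi(1)=1$.

Legality is recognized by a finite automaton, independent of $n$, that reads the characteristic word of $S$, a separator, and the characteristic word of $Q\setminus S'$. Unroll this automaton into an acyclic circuit of NOR gates, made of constant-size blocks
$$B_0,\dots,B_{n^2-1},\ B'_0,\dots,B'_{n-1}.$$
Each block reads the preceding block, if any, and one input: $p_\ell$ for $B_\ell$, and $q_j$ for $B'_j$. The output gate $z$ is true iff the pair is illegal. We represent each gate by a fixed argument attacked by its inputs, so a gate without inputs is the constant true. These arguments form the *checker*.

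*The framework.* Keep each $a_i$, fixed or uncertain as before, and delete the original attacks. Add $P$, $Q$, the checker, and the arguments $\bar a_i,\bar q_i,g_\ell,\bar g_\ell,m,m',t$, all fixed. For $\ell=in+j$ with $0\le i,j<n$, add an argument $e_\ell$ as follows:

- it is omitted if $(a_i,a_j)$ was a fixed attack;
- it is uncertain if $(a_i,a_j)$ was an uncertain attack;
- it is fixed otherwise.

The target is $\{t\}$. Besides those of the checker, the certain attacks are
$$a_i\to\bar a_i\to p_{in+j},\qquad e_\ell\to p_\ell,\qquad q_j\to\bar q_j\to a_j,$$
$$\bar g_\ell\leftrightarrow g_\ell\to p_\ell,\qquad m\leftrightarrow m',\qquad \bar a_0\to t,\qquad z\to t,$$
where $\leftrightarrow$ stands for two certain attacks. In addition, $m$ attacks every $g_\ell$ and the whole checker, and $m'$ attacks every $a_i,\bar a_i,e_\ell$.

A world $G$ determines a world $H$ of the original IAF. It has the same arguments $a_i$, and has the attack $(a_i,a_j)$ between present arguments iff $e_{in+j}$ is not in $G$. Every $H$ arises from a well-wired $G$. By Lemma 1, every $\sigma$-extension of $G$ contains exactly one of $m,m'$.

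*Extensions containing $m'$.* Here $m$ and all present $a_i,\bar a_i,e_\ell$ are attacked. Apply Lemma 1 to the pairs $\{g_\ell,\bar g_\ell\}$, and then one argument at a time to $P$, $Q$, the $\bar q_j$, the checker and $t$. This shows that the extension is stable. Conversely, every choice of one member from each pair propagates in the same order to a stable extension containing $m'$.

Thus $S=E\cap P$ ranges over all subsets of $P$ as $E$ ranges over these extensions. The set $E\cap Q$ consists of the members of $Q$ not attacked by $S$. The checker evaluates its circuit, and $t\in E$ iff $z\notin E$. So $t$ belongs to all these extensions iff $G$ is well wired.

*Extensions containing $m$.* Let $G$ be well wired, and consider a complete labelling in which $m$ is `in`. Then $m'$, the $g_\ell$ and the checker are `out`, while the $\bar g_\ell$ and the present $e_\ell$ are `in`. Regard an absent $a_i$ as `out`, and `undec` as its own opposite. The remaining labelling conditions say exactly this:

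- $\bar a_i$ and $\bar q_j$ have the labels opposite to those of $a_i$ and $q_j$;
- $p_{in+j}$ is `out` if $e_{in+j}$ is present, and has the label of $a_i$ otherwise;
- $q_j$ is `in` iff all the $p_{in+j}$ are `out`, and is `out` iff one of them is `in`;
- each present $a_j$ has the label of $q_j$, and $t$ has the label of $a_0$.

Hence restriction to the present $a_i$ is a bijection from these labellings onto the complete labellings of $H$. It preserves the absence of `undec` in both directions. It also preserves inclusion of `in`-sets in both directions: if the `in`-set in $H$ grows, so does the `out`-set, and every derived `in` or `out` label persists. So the $\sigma$-extensions containing $m$ correspond to those of $H$, with $t$ corresponding to $a_0$.

Altogether, $G$ accepts $t$ iff $G$ is well wired and $H$ accepts $a_0$. The reduction is therefore correct, and it takes polynomial time.

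*Width.* For $\ell=in+j$, in increasing order, take the bag
$$\{m,m',t,z,\bar a_0,\ a_i,\bar a_i,q_i,\bar q_i,\ p_\ell,e_\ell,g_\ell,\bar g_\ell\}\cup B_{\ell-1}\cup B_\ell\cup B'_0\cup B'_{i-1}\cup B'_i,$$
ignoring undefined terms. These bags have constant size and form a path decomposition of the certain attacks.

Build the framework along this decomposition, with a private label for each argument of the current bag. When an argument leaves, give it one of three further labels, meaning "in $P$", "in $Q$" or "other". One final operation inserts $P\times Q$. This expression has constant width. ∎

### 3.4 Existence of Cutoffs

**Lemma 4.** *If $\Theta[v]$ is positive and $v\le v'$, then $\Theta[v']$ is positive.*

*Proof.* It suffices to add one member to a multiple type $X$. Take a world $G$ that accepts $T$, and obtain $G'$ by adding a copy $a'$ of some $a\in X$. If $a$ is absent, there is nothing to prove. Otherwise let $\pi$ map $a'$ to $a$ and fix all other arguments. Then
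$$x\text{ attacks }y\text{ in }G'\iff\pi(x)\text{ attacks }\pi(y)\text{ in }G,\qquad\text{unless }\{x,y\}=\{a,a'\}.\tag{1}$$
Let $E'$ be a $\sigma$-extension of $G'$. We show that $E=\pi(E')$ is a $\sigma$-extension of $G$.

By (1), $E$ is conflict-free. If $E'$ attacks an argument $y\notin E$ of $G$, then so does $E$, because the exceptional attack $(a',a)$ would imply $y\in E$. Every attacker of $E$ lies outside $E$ and attacks $E'$. It follows that $E$ is admissible, and that it is stable if $E'$ is.

Now let $D\supseteq E$ be admissible in $G$. Put $D'=(D\setminus\{a\})\cup K$, where:

- $K=\emptyset$ if $a\notin D$;
- $K=\{a,a'\}$ if $a\in D$ and $X$ is not conflicting;
- otherwise, $K$ is a one-element subset of $\{a,a'\}$ that includes $E'\cap\{a,a'\}$.

Then $D'$ is conflict-free, $E'\subseteq D'$ and $\pi(D')=D$. Suppose that $y$ attacks $x\in D'$. If $\{x,y\}=\{a,a'\}$, then $x$ counterattacks. Otherwise $\pi(y)$ attacks $D$, so it lies outside $D$ and is attacked by $D$. By (1), $D'$ attacks $y$. Hence $D'$ is admissible. Since $E'$ is preferred, $D'=E'$ and $D=E$. So $E$ is preferred.

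We conclude that $T\subseteq E$. If $X\cap T=\emptyset$, this gives $T\subseteq E'$. If $X\subseteq T$, then $X\subseteq E$, so $X$ is not conflicting. Taking $D=E$ above gives $a,a'\in E'$, so $E'$ includes the enlarged target. ∎

**Proposition 5.** *For every $k$, $\mathsf{Control}_{\sigma,\mathrm{sk}}$ has a cutoff for $k$ types. For each fixed $k$, it is decidable in polynomial time on instances with at most $k$ types.*

*Proof.* For each template, the positive size vectors form an upward-closed set. By Dickson's lemma, this set has finitely many minimal elements. Choose $b\ge2$ at least as large as all their coordinates, over the finitely many templates with at most $k$ types. If $v$ lies above a minimal vector, so does $\min(v,b)$. With Lemma 4, this makes $b$ a cutoff. Truncating each type to at most $b$ members leaves an instance of bounded size. ∎

Let $c_\sigma(k)$ denote the least cutoff for $k$ types.

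### 3.5 Cutoffs Have No Computable Bound

We first show that a template can force its accepting worlds to satisfy simple rules. We then use such rules to describe computations.

**Definition 5.** A *rule system* has a finite loop-free directed graph, whose nodes and edges are called *sorts* and *links*, and a nonempty set of *rules*. A rule is a pair $(I,J)$ of disjoint sets of sorts such that the links within $I\cup J$ form no directed cycle and none of them starts in $J$.

A *structure* interprets the sorts as disjoint nonempty finite sets, and each link $(X,Y)$ as a relation between $X$ and $Y$. A *selection* for $I$ consists of one element from each sort of $I$, such that elements of linked sorts are related. The structure is a *model* if, for every rule $(I,J)$, every selection for $I$ extends to a selection for $I\cup\{Z\}$ for some $Z\in J$.

A rule $(I,\emptyset)$ thus forbids all selections for $I$. Duplicating an element of a model gives another model.

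**Example 1.** Take the links $(Y_i,Z)$ for $i=1,2,3$, the rules $(\{Y_i\},\{Z\})$, and the rules $(\{Y_i,Y_j,Z\},\emptyset)$ for $i\ne j$. Every element of $Y_i$ needs a partner in $Z$, and elements of different sorts cannot share one. So there is a model with $|Z|=3$, and none with $|Z|=2$.

The *template of a rule system* has a multiple type for each sort. It also has single arguments $t$, $o_X$ for each sort $X$, and $m_r,f_r$ for each rule $r=(I_r,J_r)$. All arguments are fixed, and $T=\{t\}$. The uncertain attacks are the pairs in $X\times Y$, for each link $(X,Y)$. The certain attacks are as follows:

- distinct members of a sort attack each other;
- $m_r$ attacks $m_{r'}$ and $f_{r'}$ for all $r'\ne r$, and all members of the sorts outside $I_r\cup J_r$;
- every member of $X$ attacks $o_X$, and attacks $f_r$ whenever $X\in J_r$;
- $o_X$ attacks $f_r$ whenever $X\in I_r$;
- every $f_r$ attacks $t$.

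These attacks distinguish any two arguments that are not in a common sort, so the instances of this template are exclusive. Their worlds correspond to structures: along a link, $x$ is related to $y$ iff the attack $(x,y)$ is *absent*.

**Lemma 6.** *In each of these worlds, the preferred and stable extensions coincide. They all contain $t$ iff the corresponding structure is a model.*

*Proof.* Let $E$ be preferred. By Lemma 1 it contains exactly one $m_r$, which attacks all sorts outside $I_r\cup J_r$. Apply Lemma 1 to the other sorts in a topological order of their links, and then to each $o_X$, each $f_{r'}$ and $t$. All arguments are decided, so $E$ is stable.

Now $t\notin E$ iff $f_r\in E$, which holds iff $E$ meets every sort of $I_r$ and no sort of $J_r$. In that case, the members of sorts in $E$ form a selection $s$ for $I_r$. Every member of a sort of $J_r$ is attacked by $E$, and such an attack must come from $s$ along a link. So $s$ cannot be extended, and $r$ is violated.

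Conversely, let $s$ be a selection that violates $r$. No link goes from $J_r$ to $I_r$, so $s$ attacks every member of every sort of $J_r$. Then
$$s\cup\{m_r,f_r\}\cup\{o_X\mid X\notin I_r\}$$
is a stable extension without $t$. ∎

All machines below run on the empty input. Call a nondeterministic machine *normal* if it has one right-infinite tape, moves at each step without leaving the tape, halts in its accepting state, and never repeats a configuration within a run.

Adding a step counter and applying the usual one-tape simulation turns any machine $M$ into a normal machine $M'$ that accepts iff $M$ does. An accepting run of at most $n$ steps becomes one of at most $C_M(n+1)^2$ steps, where $C_M$ is computable from $M$.

**Lemma 7.** *From a normal machine $M$ one can compute a rule system whose template $\Theta_M$ has $|M|^{O(1)}$ types and satisfies:*

1. *if $M$ accepts within $n$ steps, then $\Theta_M[(n+2)^2+1]$ is positive;*
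2. *if $\Theta_M[b]$ is positive, then $M$ accepts within $3b$ steps.*

*Proof.* We use the classical encoding of runs by tiles (see [3]). A tile is a quadruple of colours (bottom, top, left, right). Let $D$ consist of the following tiles, where $a,c$ range over tape symbols and $\square$ is the blank.

| Purpose | Tiles |
|---|---|
| first row | $d_0=(\bot,(q_0,\square),\bot,*)$ and $(\bot,\square,*,*)$ |
| unchanged cell | $(a,a,\mathsf L,\mathsf L)$ and $(a,a,\mathsf R,\mathsf R)$ |
| transition $(q,a)\mapsto(q',a',\text{right})$ | $((q,a),a',\mathsf L,q'_+)$ and $(c,(q',c),q'_+,\mathsf R)$ |
| transition $(q,a)\mapsto(q',a',\text{left})$ | $((q,a),a',q'_-,\mathsf R)$ and $(c,(q',c),\mathsf L,q'_-)$ |
| acceptance | $((q_{\rm acc},a),(q_{\rm acc},a),\mathsf L,\mathsf R)$ |

A *tiling* is a map $\theta:\mathbb N^2\to D$ with $\theta(0,0)=d_0$ in which adjacent sides have equal colours. Its first row is forced. In each later row, the tile above the head chooses a transition or repeats an accepting configuration, and the side colours then force the rest of the row. So the top colours of the rows spell a run, which is either infinite or is followed by repetitions of its accepting configuration. Conversely, every accepting run gives a tiling.

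For indices in $\{0,1,2,3\}$, put $0^+=1$, $1^+=2$, $2^+=3$ and $3^+=1$. The sorts are $X_i$, $Y_j$, and $Z_{i,j,d}$ for $d\in D$. The links are
$$(X_i,X_{i^+}),\qquad(Y_j,Y_{j^+}),\qquad(X_i,Z_{i,j,d}),\qquad(Y_j,Z_{i,j,d}).$$
The rules, for all $i,j$, are:

- (R1) $(\{X_i\},\{X_{i^+}\})$ and $(\{Y_j\},\{Y_{j^+}\})$;
- (R2) $(\{X_i,Y_j\},\{Z_{i,j,d}\mid d\in D\})$ and $(\{X_0,Y_0\},\{Z_{0,0,d_0}\})$;
- (R3) $(\{X_i,X_{i^+},Y_j,Z_{i,j,d},Z_{i^+,j,e}\},\emptyset)$ whenever $e$ does not fit to the right of $d$;
- (R4) $(\{X_i,Y_j,Y_{j^+},Z_{i,j,d},Z_{i,j^+,e}\},\emptyset)$ whenever $e$ does not fit above $d$.

Since $i^{++}\ne i$, these rules meet the conditions of Definition 5. The template has $O(|D|^2)$ types.

*Item 1.* The accepting run gives a tiling $\theta$. Put $h=n+1$. The head never reaches cell $h$, and all rows from row $h$ onwards are equal. So
$$\theta(x,y)=\theta(\min(x,h),\min(y,h)).\tag{2}$$
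Let $X_0,Y_0$ be copies of $\{0\}$, and let the other $X_i,Y_j$ be copies of $\{0,\dots,h\}$. Along the links between these sorts, relate $x$ only to $\min(x+1,h)$. Let $Z_{i,j,d}$ contain the pairs $(x,y)\in X_i\times Y_j$ with $\theta(x,y)=d$, each related only to its two coordinates. Add to it one element related to nothing.

Rules (R1) and (R2) hold by construction, and (R3) and (R4) hold by (2). Duplicate elements until every sort has size $(h+1)^2+1$, and apply Lemma 6.

*Item 2.* Lemma 6 gives a model whose sorts have size $b$. By (R1), there are sequences $x_0,x_1,\dots$ and $y_0,y_1,\dots$ that start in $X_0$ and $Y_0$, follow the links $(X_i,X_{i^+})$ and $(Y_j,Y_{j^+})$, and have consecutive elements related.

By (R2), we can choose for each pair $(x,y)\in X_i\times Y_j$ a tile $d(x,y)$ such that the pair extends to $Z_{i,j,d(x,y)}$, with $d(x_0,y_0)=d_0$. By (R3) and (R4), $\theta(\alpha,\beta)=d(x_\alpha,y_\beta)$ is a tiling.

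The elements $y_1,\dots,y_{3b+1}$ lie in $Y_1\cup Y_2\cup Y_3$, so two of them coincide. The corresponding rows are equal. As $M$ is normal, they spell an accepting configuration, which is reached within $3b$ steps. ∎

**Proposition 8.** *Let $\sigma\in\{\mathrm{st},\mathrm{pr}\}$. For every computable $g:\mathbb N\to\mathbb N$, we have $c_\sigma(k)>g(k)$ for all sufficiently large $k$. Moreover, it is undecidable whether a template has a positive instance. Both statements hold already for exclusive IAFs with a singleton target and no uncertain arguments.*

*Proof.* Let $M_k$ be a normal deterministic machine that writes $k$ in binary, computes $g(k)$, runs for more than $3g(k)$ further steps, and accepts. It needs only $O(\log k)$ states over a fixed alphabet. So $\Theta_{M_k}$ has at most $k$ types when $k$ is large.

By Lemma 7(1), some $\Theta_{M_k}[b]$ is positive, and hence so is $\Theta_{M_k}[\min(b,c_\sigma(k))]$. By Lemma 7(2), $M_k$ accepts within $3c_\sigma(k)$ steps. Therefore $c_\sigma(k)>g(k)$.

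Undecidability follows because $\Theta_M$ has a positive instance iff $M$ accepts, by Lemmas 4 and 7. ∎

### 3.6 Possible Controllability and Optimal Proof Systems

Proposition 5 gives a separate algorithm for each $k$, with a cutoff built into it. By Proposition 8, such a cutoff cannot be computed from $k$. We now ask whether some other method covers all $k$ at once.

Call an algorithm *slicewise polynomial* if, for each $k$, its running time on instances with at most $k$ types is bounded by a polynomial in $N$. The polynomial, including its degree, may depend arbitrarily on $k$.

**Proposition 9.** *Let $\sigma\in\{\mathrm{st},\mathrm{pr}\}$. There is a slicewise polynomial algorithm for $\mathsf{Control}_{\sigma,\mathrm{sk}}$ on exclusive instances iff a p-optimal propositional proof system exists.*

*In particular, if no such proof system exists, then no algorithm solves the general problem in time $f(k)\,N^{f(k)}$, for any function $f$.*

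*Proof.* We apply the theorem of Chen and Flum in both directions.

Suppose that the algorithm exists. Given $(M,1^n)$, compute $M'$ and $n'=C_M(n+1)^2$, and run the algorithm on $\Theta_{M'}[(n'+2)^2+1]$.

- If this instance is negative, answer no. This is correct by Lemma 7(1).
- If it is positive, $M$ has an accepting run by Lemma 7(2). Find a shortest one by breadth-first search, in time that depends only on $M$, and compare its length with $n$.

For fixed $M$, the number of types is fixed, so the total time is polynomial in $n$. Hence a p-optimal proof system exists.

Conversely, suppose that one exists, and let $\mathcal H$ be the algorithm provided by the theorem. A world of an exclusive instance with $k$ types has at most $(N+1)^k$ conflict-free sets. By listing them, we can check in time $(N+1)^{O(k)}$ whether the world accepts $T$.

Let $\Theta$ be the template of an exclusive instance, and let $u$ be a vector with entries in $\{2,3,\dots\}\cup\{\infty\}$. Define a machine $M_{\Theta,u}$ that guesses a finite size vector $v'\le u$, guesses a world of $\Theta[v']$, and performs this check. It accepts iff some such $\Theta[v']$ is positive. If there is a positive one with $N$ arguments, it accepts within $(N+1)^e$ steps, where $e=e(\Theta,u)$ is computable.

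On input $\Theta[v]$, with $N$ arguments, do the following for $b=2,3,\dots$

1. Solve $\Theta[\min(v,b)]$ by exhaustive search. If it is positive, answer yes.
2. Obtain $u$ from $v$ by replacing each entry larger than $b$ with $\infty$. Run $\mathcal H$ on $M_{\Theta,u}$ with the bound $(N+1)^{e(\Theta,u)}$. If $\mathcal H$ says no, answer no.

A yes answer is correct by Lemma 4. A no answer is correct because $v\le u$.

Suppose that the loop reaches $b=c_\sigma(k)$ and that step 1 does not answer. Every finite $v'\le u$ satisfies $\min(v',b)\le\min(v,b)$. By Lemma 4 and the cutoff property, all these $\Theta[v']$ are negative. So $M_{\Theta,u}$ never accepts, and step 2 answers.

The loop therefore stops by round $c_\sigma(k)$, without knowing this number. For fixed $k$, it solves only instances of bounded size by exhaustive search, and calls $\mathcal H$ only on machines from a fixed finite set. Its running time is thus polynomial in $N$. ∎

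## 4 Related Work

The unrestricted complexity of possible controllability is due to Mailly [15], who builds on the IAF lower bounds of Baumeister, Neugebauer and Rothe [1]. Niskanen, Neugebauer and Järvisalo [18] classify necessary controllability. Our constructions are all IAFs, so Propositions 3, 8 and 9 apply equally to possible skeptical acceptance in the sense of [1]. The most favourable world $G(W,S)$ in Proposition 2 follows an idea used for verification problems [2, 16].

Dvořák, Szeider and Woltran [11] show that ordinary AFs of bounded clique-width are tractable. Mahmood, Hecher, Groven and Fichte [14] extend this line with SAT and QBF encodings that preserve clique-width, including for semantics at the second level of the polynomial hierarchy. Proposition 3 shows that this tractability does not extend to uncertain attacks unless P = NP. Our number of types is Lampis's neighbourhood diversity [13], adapted to CAFs. We know of no earlier study of either parameter for IAFs or CAFs.

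Quantification over sets of edges is known to be problematic on dense graphs. Courcelle, Makowsky and Rotics [8] show that, unless E = NE, some sentence with such quantifiers is intractable even on cliques. That result allows the sentence to be chosen. Here the reasoning problem is fixed, and it *is* polynomial for each number of types.

Lemma 7 adapts the tiling method and the idea of Trakhtenbrot's theorem on finite models (see [3]). The bounded halting problem used in Proposition 9 goes back to Nash, Remmel and Vianu [17]. Chen and Flum connect it, and other problems that are monotone in an explicit size bound, with optimal proof systems [5, 6]. Our contribution is to obtain this behaviour from a standard graph parameter, in a problem whose input contains no machine or formula.

## 5 Conclusion

Table 1 collects the results.

| | Six NP-complete problems | Skeptical st / pr |
|---|---|---|
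| No restriction [15] | NP-complete | $\Sigma_2^P$- / $\Sigma_3^P$-complete |
| Given a $w$-expression, for a sufficiently large constant $w$ | linear time | $\Sigma_2^P$- / $\Sigma_3^P$-complete |
| Fixed number of types | polynomial | polynomial |
| Least cutoff for $k$ types | 2 | finite, with no computable bound |
| Slicewise polynomial algorithm | exists | only if a p-optimal proof system exists; iff on exclusive instances |

*Table 1: Possible controllability under structural restrictions.*

We have not proved the converse direction of Proposition 9 for non-exclusive instances, where one world can have exponentially many extensions. Nor have we tried to minimize the width in Proposition 3. Finally, our lower bounds rely on uncertainty about the existence of attacks. It would be interesting to determine the cutoffs when only their direction is unknown.
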